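# Nearly Linear Time Approximation Algorithms for Graph Clustering at Every Resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

LambdaCC is a graph clustering objective with a resolution parameter $\lambda\in(0,1)$. For small $\lambda$, its known $O(\log(1/\lambda))$ approximation requires a linear program with $\Theta(n^3)$ constraints, while the faster algorithm of Bengali and Veldt loses a factor $1+1/\lambda$. They asked for a combinatorial $O(\log n)$-approximation that covers every $\lambda$ and avoids this LP. We give one with ratio $O(\log\min\{n,2/\lambda\})$. It reduces the problem to polylogarithmically many $s$-$t$ flow computations and runs in $\tilde O(m+n)$ time, however small $\lambda$ is. In the same time it produces one hierarchy of clusterings that meets this guarantee for all $\lambda$ at once. The guarantee holds against the LP value and matches the integrality gap as a function of $\lambda$. The method extends to weighted correlation clustering and to hypergraphs.

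## 1 Introduction

A network can have community structure at many scales, so clustering objectives often include a parameter that selects the scale. The LambdaCC objective [29] charges $1-\lambda$ for each edge between clusters and $\lambda$ for each non-edge inside a cluster. It contains sparsest cut, a form of modularity, cluster editing and cluster deletion as special cases. Optimal clusters have edge density at least $\lambda$, so finding large communities in a sparse graph calls for a small $\lambda$.

This is the regime where fast algorithms and good guarantees have been furthest apart. Rounding the canonical LP relaxation gives an $O(\log n)$-approximation [5, 9], and an $O(\log(1/\lambda))$-approximation by a theorem of Jafarov et al. [18]. That LP has a constraint for every triple of nodes. Bengali and Veldt [3] used strong triadic closure labelings to keep only the constraints at open wedges. This gives constant factors for $\lambda\ge1/2$, but a factor $1+1/\lambda$ below $1/2$. Their paper closes by asking whether a purely combinatorial algorithm can achieve $O(\log n)$ for all $\lambda$ without the canonical LP.

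**The present work: the LP guarantee in nearly linear time.** We answer this question with a stronger result. For a graph with $n$ nodes and $m$ edges, we compute in $\tilde O(m+n)$ time a nested sequence of $O(\log n)$ clusterings. For every $\lambda$, one of them costs
$$O(\log\min\{n,2/\lambda\})$$
times the LP optimum (Theorem 4.6). Compared with the wedge-based algorithm, the dependence on $1/\lambda$ improves exponentially, and wedges no longer need to be listed.

The result follows from a theorem on general weighted correlation clustering (Theorem 4.4). That theorem also gives nearly linear time algorithms with ratio $O(\log(2/\alpha))$ in the asymmetric error model of [18], and with ratio $O(\log n)$ for all polynomially bounded weights. A hypergraph version runs in almost linear time (Theorem 4.7).

The algorithm repeatedly improves a clustering. Each node receives a mass that reflects its current mistakes, and nodes copy labels from one another along the paths of an $s$-$t$ flow. In expectation, one round adds at most the LP value to the total weighted distance between nodes and their labels. A label cannot grow by much more than a factor $1/\lambda$ while this distance stays small. So within $O(\log(2/\lambda))$ rounds the flows become small, and the resulting cuts lead to a better clustering.

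## 2 Preliminaries and Related Work

### 2.1 The LambdaCC Framework

For a clustering $\mathcal C$ of a simple graph $G=(V,E)$, let $\mathrm{cut}(\mathcal C)$ count the edges between clusters and $\mathrm{miss}(\mathcal C)$ the non-edges inside clusters. LambdaCC minimizes
$$(1-\lambda)\,\mathrm{cut}(\mathcal C)+\lambda\,\mathrm{miss}(\mathcal C).$$
Gan et al. [10] showed that logarithmically many LP solutions suffice to approximate it over the whole parameter range.

### 2.2 Correlation Clustering

In weighted correlation clustering [2], each pair of nodes has a weight $c_{uv}\ge0$, paid if the pair is separated, and a weight $w_{uv}\ge0$, paid otherwise. At most one of the two is nonzero. A pair that pays is a *mistake*, and $\mathrm{cost}(\mathcal C)$ is the total payment.

Let $G$ be the graph of the $m$ pairs with $c_{uv}>0$, with capacities $c$. Put $\deg(u)=\sum_vc_{uv}$ and $U=\max c_{uv}$. Nodes of degree zero can be made singletons at no cost, so we discard them. We write $\delta A$ for the edges leaving $A$, $w(u,A)=\sum_{v\in A}w_{uv}$, and $w(A)$ for the total $w$-weight of pairs inside $A$. Functions on nodes extend to sets by summation.

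The canonical relaxation minimizes
$$\mathrm{LP}(x)=\sum_{\{u,v\}}c_{uv}x_{uv}+w_{uv}(1-x_{uv})$$
over pseudometrics $x$ on $V$ with values in $[0,1]$. Its optimum $\mathrm{LP}^*$ is a lower bound on the cost of every clustering. We use $x$ only in the analysis.

**Approximation algorithms.** General instances have an $O(\log n)$-approximation by LP rounding [5, 9]. If every pair has weight at least $\alpha U$, where $\alpha\le1$, LP rounding gives $3+2\ln(1/\alpha)$ [18]. LambdaCC has this form with $\alpha=\min\{1,\lambda/(1-\lambda)\}\ge\lambda$. For $\lambda=1/2$, the Pivot algorithm is a linear time 3-approximation in expectation [1].

**Fast cut algorithms.** Multicommodity flow with $k$ demand pairs has constant-factor approximations in $(m+k)^{1+\kappa}$ time for fixed $\kappa>0$ [13], but LambdaCC on a sparse graph has $k=\Theta(n^2)$. Another option is to approximate all cuts by a tree. The published losses are $O(\log^2n\log\log n)$ in nearly linear time and $O(\log^{3/2}n\log\log n)$ in $\tilde O(m+n^{1+\kappa})$ time (see [15]). Approximating all cuts by trees must lose $\Omega(\log n)$ in the worst case [14], whereas our ratio is bounded independently of $n$.

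**Input model.** Weights are integers bounded by $n^{O(1)}$. An instance has *size* $N\ge n+m$ if, for any family of disjoint sets $A$, all values $w(u,A)$ with $u\in A$ can be computed in $O(N)$ total time. An explicit list of $k$ negative pairs gives size $n+m+k$. LambdaCC has size $n+m$, because $u$ has $|A|-1-|\{v\in A:uv\in E\}|$ non-neighbors in $A$. Section 4.5 handles arbitrary real $\lambda$.

### 2.3 Flows and Fair Cuts

An $s$-$t$ cut is *$\rho$-fair* [22] if some feasible $s$-$t$ flow sends at least $1/\rho$ of the capacity of every cut edge from the source side to the sink side. A minimum cut is 1-fair, and a $\rho$-fair cut is within a factor $\rho$ of minimum.

**Theorem 2.1** ([21, 22, 25, 28]). *In an undirected network with $m$ edges and polynomially bounded integer capacities, the following can be computed with high probability:*

1. *a $(1+\eta)$-fair cut, in $\tilde O(m/\eta)$ time;*
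2. *a feasible flow of at least half the maximum value, together with the amount, first edge and last edge of each path in a path decomposition, in $\tilde O(m)$ time.*

Flow conservation gives the one property of fair cuts that we need. If $A$ avoids $s$ and $t$ and lies on one side of a $\rho$-fair cut, then
$$\mathrm{cap}(A,\text{ the other side})\le\rho\cdot\mathrm{cap}(A,\text{ the rest of its own side}).\tag{1}$$

Several steps succeed only with high probability. We analyze an idealized run in which a failed step is repeated until it succeeds. With high probability, this run coincides with the real one.

## 3 Node Labeling by Flow Voting

**Problem definition.** Fix integer masses $0\le\mu(u)\le\deg(u)$ with total $W$. A *labeling* is a map $z:V\to V$. Given a sign for each label, form a network from $G$ as follows. Join each node $u$, with capacity $\mu(u)$, to the source if $z(u)$ is positive and to the sink otherwise. Let $F(z)$ be the expected maximum flow value under independent uniform signs. For a feasible LP solution $x$, let
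$$L(z)=\sum_u\mu(u)\,x_{u,z(u)}.$$
A small $F(z)$ says that the label classes are cheap to separate. A small $L(z)$ says that nodes lie near their labels. We want both, without knowing $x$.

The guarantee depends on how large the balls of $x$ are relative to degrees:
$$r(x)=\max\Big\{2,\ \max_u\frac{U\cdot|\{v:x_{uv}\le3/4\}|}{\deg(u)}\Big\}\le nU.$$
We will see that $r(x)\le6/\lambda$ for an optimal solution of the LambdaCC relaxation.

**The voting process.** Algorithm 1 routes a matching by a flow, as in the cut-matching game [19]. It then updates labels as in the voter model [16]. The initial labels use shared random priorities, in the spirit of [1, 4].

> **Algorithm 1: FlowVote$(G,\mu)$**
>
> 1. Draw independent rate-one exponentials $\xi_v$. Let $z_0(u)$ be the neighbor $v$ of $u$ that minimizes $\xi_v/c_{uv}$.
> 2. For $t=0,1,\dots$, obtain $z_{t+1}$ from $z_t$ as follows.
>    - Give the labels independent uniform signs, and compute a flow of at least half the maximum value.
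>    - Decompose it into paths. Let $f(u,v)=f(v,u)$ be the amount on paths whose ends in $G$ are $u$ and $v$.
>    - Toss a fair coin to choose the winning sign.
>    - Each node $v$ with $\mu(v)>0$ and a losing label copies $z_t(u)$ with probability $f(u,v)/\mu(v)$. With the remaining probability it keeps its label.

The last step is well defined because $\sum_uf(u,v)\le\mu(v)$.

**Theorem 3.1.** *Fix a feasible $x$ and $\varepsilon\in(0,1)$. Set*
$$R=\frac{2r(x)}{\varepsilon^2},\qquad T=\Big\lceil\frac{1+\ln(2R)}{2\varepsilon^2}\Big\rceil,\qquad\Lambda=(T+1)\,\mathrm{LP}(x).$$
*Then $\mathbb E\,L(z_t)\le\Lambda$ for all $t<T$, and*
$$\frac1T\sum_{t<T}\mathbb E\,F(z_t)\le4\varepsilon W+12\Lambda.$$

*Proof.* **Step 1: distances grow slowly.** We have $\Pr[z_0(u)=v]=c_{uv}/\deg(u)$. Since $\mu(u)\le\deg(u)$, it follows that $\mathbb E\,L(z_0)\le2\,\mathrm{LP}(x)$.

Condition on the labeling $z$ and the flow in some round. Each sign wins with probability $1/2$, so the expected change in $L$ is
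$$\frac12\sum_{\{u,v\}}f(u,v)\big[(x_{v,z(u)}-x_{u,z(u)})+(x_{u,z(v)}-x_{v,z(v)})\big]\le\sum_{\{u,v\}}f(u,v)\,x_{uv}.$$
Bound each $x_{uv}$ by the length of the corresponding flow path. The flow is feasible, so the right side is at most $\sum_ec_ex_e\le\mathrm{LP}(x)$. Thus $\mathbb E\,L(z_t)\le(t+2)\,\mathrm{LP}(x)\le\Lambda$ for $t<T$.

**Step 2: few labels grow by a factor $R$.** Let $M_i(t)$ be the mass with label $i$ at time $t$. Let $f_i\le M_i(t)$ be the amount of flow in round $t$ with an end labeled $i$. Given the flow and the coin, $M_i(t+1)$ has mean $M_i(t)+f_i$ if $i$ wins and $M_i(t)-f_i$ if it loses. Hence each $M_i$ is a martingale. Labels of mass zero never gain mass, and we ignore them.

Call $i$ *overgrown* at time $t$ if $M_i(t)>R\,M_i(0)$. Let $O_t$ be the total mass of overgrown labels. We claim that
$$\mathbb E\,O_t\le2\varepsilon W+12\Lambda\qquad(t<T).\tag{2}$$

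Let $B(v)=\{u:x_{uv}\le1/4\}$. Call $i$ *heavy* if $M_i(0)\ge2\mu(B(i))/R$, and *light* otherwise. A heavy overgrown label has more than half of its mass outside $B(i)$, so it contributes at least $M_i(t)/8$ to $L(z_t)$. Such labels therefore have expected total mass at most $8\Lambda$.

By the martingale property, it suffices to bound the mass of the light labels at time zero. A node $u$ with a light label $i=z_0(u)$ falls in one of three cases.

*Case 1: $x_{ui}>1/4$.* These nodes have expected mass at most $4\,\mathbb E\,L(z_0)\le4\Lambda$.

*Case 2: $\xi_i>U/(\varepsilon\deg(u))$.* The variable $\min_v\xi_v/c_{uv}$ is exponential with rate $\deg(u)$, and here it exceeds $1/(\varepsilon\deg(u))$. This has probability $e^{-1/\varepsilon}\le\varepsilon$. These nodes have expected mass at most $\varepsilon W$.

*Case 3: neither holds.* Let $I$ be the set of light labels that occur in this case. Take $i\in I$, a node $u$ witnessing this, and any $v\in B(i)$. All of $B(v)$ lies within distance $3/4$ of $u$. Hence $|B(v)|\le r(x)\deg(u)/U$, and so $\xi_i\le r(x)/(\varepsilon|B(v)|)$. Using $\Pr[\xi_i\le a]\le a$, we get
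$$\mathbb E\sum_{i\in I}\mu(B(i))\le\sum_v\mu(v)\sum_{i\in B(v)}\Pr\Big[\xi_i\le\frac{r(x)}{\varepsilon|B(v)|}\Big]\le\frac{r(x)W}{\varepsilon}.$$
The labels in $I$ are light, so their expected initial mass is at most $2r(x)W/(\varepsilon R)=\varepsilon W$.

Adding the four contributions proves (2).

**Step 3: large flows use up a potential.** Define
$$h(a)=\begin{cases}a\,(1+\ln(2R/a))&0\le a\le2R,\\2R&a>2R,\end{cases}\qquad\Gamma_t=\sum_iM_i(0)\,h\Big(\frac{M_i(t)}{M_i(0)}\Big),$$
with $h(0)=0$. The function $h$ is concave and nonnegative, and $\Gamma_0=W(1+\ln(2R))$. Since $h''(a)=-1/a$ on $(0,2R)$,
$$\frac{h(a+b)+h(a-b)}2\le h(a)-\frac{b^2}{2a}\qquad(0<a\le R,\ 0\le b\le a).$$

Apply Jensen's inequality given the flow and the coin, and then average over the coin. No term of $\Gamma$ increases in expectation, and
$$\mathbb E[\Gamma_t-\Gamma_{t+1}]\ge\mathbb E\sum_{i\text{ not overgrown}}\frac{f_i^2}{2M_i(t)}.$$

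The sum $\sum_if_i$ is twice the value of the computed flow, so it is at least the maximum flow value. For overgrown labels use $f_i\le M_i(t)$. For the others use $f_i\le\varepsilon M_i(t)+f_i^2/(4\varepsilon M_i(t))$. This gives
$$\mathbb E\,F(z_t)\le\mathbb E\,O_t+\varepsilon W+\frac{\mathbb E[\Gamma_t-\Gamma_{t+1}]}{2\varepsilon}.$$
Averaged over $t<T$, the last term is at most $\Gamma_0/(2\varepsilon T)\le\varepsilon W$. Together with (2), this proves the theorem. ∎

## 4 Nearly Linear Time LambdaCC Algorithms

### 4.1 The VoteCutCore Algorithm

Let $\mathcal C$ be any clustering. Let $\mathrm{cost}_u$ be the weight of its mistakes at $u$, and set
$$\mu(u)=\min\{\mathrm{cost}_u,\deg(u)\}.$$
Then $W\le2\,\mathrm{cost}(\mathcal C)$. Obtain $\mathcal C^\circ$ from $\mathcal C$ by making each node with $\mathrm{cost}_u\ge\deg(u)$ a singleton. For every $A\subseteq V$,
$$\text{the mistakes of $\mathcal C^\circ$ within $A$ weigh at most }\mu(A).\tag{3}$$
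Indeed, the mistakes at a new singleton $u$ weigh $\deg(u)=\mu(u)$. Every other mistake is a mistake of $\mathcal C$ between nodes with $\mu(u)=\mathrm{cost}_u$.

Algorithm 2 splits the graph into parts, chooses one new cluster in each part, and uses $\mathcal C^\circ$ on the remaining nodes. Inserting a single cluster is the local move of [8]. Using an old solution to reduce multicut to a covering problem goes back to Marx and Razgon [24].

Fix $\varepsilon=2^{-14}$. Let $T_{\max}=O(\log n)$ be the value of $T$ in Theorem 3.1 when $r(x)$ is replaced by $nU$.

> **Algorithm 2: VoteCutCore$(\mathcal C)$**
>
> 1. *Vote:* Compute $\mu$ and $\mathcal C^\circ$. Run FlowVote for $T_{\max}$ rounds.
> 2. For each $t<T_{\max}$:
>    - *Cut:* Turn $z_t$ into a partition $\mathcal Q$ (Lemma 4.1).
>    - *Core:* Select a set $K\subseteq V$ (Lemma 4.2).
>    - Let $\mathcal C_t$ consist of the nonempty sets $A\cap K$ for $A\in\mathcal Q$ and $S\setminus K$ for $S\in\mathcal C^\circ$.
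> 3. Return the cheapest of $\mathcal C$ and the $\mathcal C_t$.

### 4.2 The Cut Step

**Lemma 4.1.** *Given a labeling $z$, we can use $O(\log n)$ approximate minimum cuts and one shortest path computation to find a partition $\mathcal Q$ with the following property. Its parts are sets $X_i$, one for each label, and one leftover set. If $J$ is the capacity between parts plus the mass of the nodes $u\notin X_{z(u)}$, then $\mathbb E\,J\le24F(z)$.*

*Proof.* Add to $G$ a terminal for each label, and join each $u$ to the terminal of $z(u)$ with capacity $\mu(u)$. Call this graph $G^+$.

Draw $\Theta(\log n)$ independent sign assignments. By a Chernoff bound, with high probability every two labels get opposite signs in more than a third of them. Conditioning on this event at most doubles the expectation of any nonnegative variable.

For each assignment, find a 2-approximate minimum cut between the positive and the negative terminals. Let $\ell_e$ be the fraction of these cuts that contain the edge $e$ of $G^+$. Then $\mathbb E\sum_e\mathrm{cap}(e)\,\ell_e\le4F(z)$, and every path between two terminals has $\ell$-length greater than $1/3$.

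Now apply the usual rounding for multiway cut (see [6]). Choose $\theta$ uniformly in $[0,1/6]$. The balls of radius $\theta$ around the terminals are disjoint. Let $X_i$ be the nodes of $V$ in the ball of terminal $i$. Then $J$ is the capacity of the edges of $G^+$ that leave some ball.

Let $a_e$ be the least distance from an end of $e$ to a terminal. If $\theta<a_e$, then $e$ meets no ball. If $\theta\ge a_e+\ell_e$, then $e$ lies inside one ball. So $e$ contributes to $J$ with probability at most $6\ell_e$. ∎

### 4.3 The Core Step

Obtain $\hat c$ and $\hat w$ by zeroing all weights between different parts of $\mathcal Q$. Define
$$g(A)=\hat c(\delta A)+\mu(A),\qquad\Phi(K)=\hat w(K)+g(V\setminus K).$$
By (3), the clustering built from $\mathcal Q$ and $K$ costs at most $\Phi(K)$ plus the capacity between parts.

Minimizing $\Phi$ is a vertex cover problem with a submodular cost: each negative pair either pays its weight or has an end outside $K$. We use the primal-dual method for such problems [17], with prices that double so that only $O(\log n)$ cuts are needed.

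**Lemma 4.2.** *Using $O(\log n)$ fair cuts, we can find $K$ with $\Phi(K)\le18\min\Phi$.*

*Proof.* Choose a positive integer $q=O(\log n)$ with $2^q>18\,w(V)$. Let $\rho=1+1/(2q)$, so that $\rho^q\le2$. We construct sets $\emptyset=Z_0\subseteq\dots\subseteq Z_q$ with complements $K_k$. Start with $y_0(u)=2^{-q}\hat w(u,V)$, and note that $y_0(V)<1/9$.

In phase $k=1,\dots,q$, take the graph with capacities $\hat c$ and contract $Z_{k-1}$ into the source. Join each $u\in K_{k-1}$ to the source with additional capacity $2y_{k-1}(u)$, and to the sink with capacity $\mu(u)$. Let $Z_k$ be the nodes of $V$ on the source side of a $\rho$-fair cut. Set
$$y_k(u)=\begin{cases}y_{k-1}(u)+2^{k-1-q}\,\hat w(u,K_k)&u\in K_k,\\y_{k-1}(u)&u\in Z_k.\end{cases}$$
Return $K_q$.

For the analysis, give each pair the initial price $2^{-q}\hat w_{uv}$. Double it after phase $k$ if both ends lie in $K_k$. Then $y_k(u)$ is the total price at $u$ after phase $k$, and $y_k\le2y_{k-1}$. The final price of a pair is at most $\hat w_{uv}$, with equality inside $K_q$. Let $P=y_q(V)/2$ be the sum of the final prices.

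We claim that, for all $k\ge1$ and $A\subseteq V$,
$$g(Z_k)\le\rho\,\big[g(Z_{k-1})+2y_{k-1}(Z_k\setminus Z_{k-1})\big],\tag{4}$$
$$g(A\cap Z_k)+2y_{k-1}(A\setminus Z_k)\le\rho\,g(A).\tag{5}$$

For (4), let $D=Z_k\setminus Z_{k-1}$. Inequality (1) gives
$$\hat c(D,K_k)+\mu(D)\le\rho\,\big[\hat c(D,Z_{k-1})+2y_{k-1}(D)\big].$$
Adding $\hat c(Z_{k-1},K_k)+\mu(Z_{k-1})$ to both sides yields (4).

For (5), let $A'=A\setminus Z_k$ and $A''=A\cap Z_k$. Inequality (1) applied to $A'$ implies
$$\hat c(A',A'')+2y_{k-1}(A')\le\rho\,\big[\hat c(A',V\setminus A)+\mu(A')\big].$$
Adding $\hat c(A'',V\setminus A)+\mu(A'')$ to both sides yields (5).

*The prices pay for the output.* On $Z_k\setminus Z_{k-1}$ we have $y_{k-1}=y_q$. Iterating (4) gives $g(Z_q)\le2\rho^q\,y_q(V)\le8P$. Also $\hat w(K_q)\le P$, so $\Phi(K_q)\le9P$.

*The prices bound the optimum.* We show by induction that $y_k(A)\le\rho^kg(A)+y_0(V)$ for all $A$. This is clear for $k=0$. For $k\ge1$, the induction hypothesis and (5) give
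$$\begin{aligned}y_k(A)&\le y_{k-1}(A\cap Z_k)+2y_{k-1}(A\setminus Z_k)\\&\le\rho^{k-1}\big[g(A\cap Z_k)+2y_{k-1}(A\setminus Z_k)\big]+y_0(V)\le\rho^kg(A)+y_0(V).\end{aligned}$$
Hence every $K$ satisfies
$$P\le\hat w(K)+y_q(V\setminus K)<2\Phi(K)+1/9.$$
So $\Phi(K_q)<18\min\Phi+1$. The lemma follows because $\Phi$ takes integer values. ∎

### 4.4 Approximation Guarantees

**Theorem 4.3.** *For every feasible $x$ there is $\beta=O(\log r(x))$ such that, for every $\mathcal C$, the output $\mathcal C'$ of VoteCutCore satisfies*
$$\mathbb E\,\mathrm{cost}(\mathcal C')\le\tfrac14\,\mathrm{cost}(\mathcal C)+\beta\,\mathrm{LP}(x).$$

*Proof.* Fix $t$, the labeling $z_t$ and the partition $\mathcal Q$. To bound $\min\Phi$, draw $\theta$ uniformly from $[0,1/3]$ and let
$$K^*=\bigcup_i\{u\in X_i:x_{ui}\le\theta\}.$$
The three terms of $\Phi(K^*)$ are controlled as follows.

- An edge $uv$ inside a part lies in $\delta K^*$ with probability at most $3x_{uv}$.
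- A pair inside $K^*\cap X_i$ has $x_{uv}\le2/3$, so $w_{uv}\le3w_{uv}(1-x_{uv})$.
- A node $u\in X_{z_t(u)}$ lies outside $K^*$ with probability at most $3x_{u,z_t(u)}$.

Thus $\min\Phi$ is at most $3\,\mathrm{LP}(x)+3L(z_t)$ plus the mass of the nodes $u\notin X_{z_t(u)}$. Lemma 4.2 and the definition of $J$ now give
$$\mathrm{cost}(\mathcal C_t)\le18J+54L(z_t)+54\,\mathrm{LP}(x).$$

Take $T\le T_{\max}$ and $\Lambda$ from Theorem 3.1. The output costs no more than the average of $\mathrm{cost}(\mathcal C_t)$ over $t<T$. By Lemma 4.1 and Theorem 3.1,
$$\mathbb E\,\mathrm{cost}(\mathcal C')\le432\,(4\varepsilon W+12\Lambda)+54\Lambda+54\,\mathrm{LP}(x).$$
Finally, $W\le2\,\mathrm{cost}(\mathcal C)$ and $3456\varepsilon<1/4$. So $\beta=5300(T+1)$ suffices. ∎

**Theorem 4.4.** *Start from singletons and apply VoteCutCore $O(\log n)$ times. On an instance of size $N$ this takes $\tilde O(N)$ time. For every fixed feasible $x$, with high probability the result costs $O(\log r(x))\cdot\mathrm{LP}(x)$.*

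*Proof.* Suppose that $\mathrm{cost}(\mathcal C)>8\beta\,\mathrm{LP}(x)$. Then the next clustering has expected cost at most $\frac38\mathrm{cost}(\mathcal C)$. By Markov's inequality, it costs at most $\frac34\mathrm{cost}(\mathcal C)$ with probability at least $1/2$.

The cost is a nonnegative integer that starts at no more than $mU$ and never increases. So only $O(\log n)$ such reductions can occur. By a Chernoff bound, the cost is at most $8\beta\,\mathrm{LP}(x)$ after $O(\log n)$ iterations, with high probability. Section 4.7 bounds the running time. ∎

**Corollary 4.5.** *With high probability, the algorithm returns a clustering of cost $O(\log n)\cdot\mathrm{LP}^*$. If every pair has weight at least $\alpha U$, where $0<\alpha\le1$, the cost is $O(\log\min\{n,2/\alpha\})\cdot\mathrm{LP}^*$.*

*Proof.* Let $x$ be optimal. The first claim follows from $r(x)\le nU$.

For the second, fix $u$. Setting $x_{uv}=1$ for all $v\ne u$ preserves feasibility, so optimality implies
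$$\sum_vw_{uv}(1-x_{uv})\le\deg(u).$$
Hence at most $4\deg(u)/(\alpha U)$ non-neighbors lie within distance $3/4$ of $u$. Also, $u$ has between $1$ and $\deg(u)/(\alpha U)$ neighbors. Counting $u$ itself, we get $r(x)\le6/\alpha$. ∎

Minimum multicut is a special case. Give each demand pair a weight larger than the total capacity. The output never costs more than the singleton clustering, so it separates every demand pair.

### 4.5 One Hierarchy for All Resolutions

**Theorem 4.6.** *In $\tilde O(m+n)$ time we can compute $O(\log n)$ nested clusterings and assign one to each $\lambda\in(0,1)$, with finer clusterings for larger $\lambda$. With high probability, for all $\lambda$ simultaneously, the assigned clustering has LambdaCC cost $O(\log\min\{n,2/\lambda\})$ times the canonical LP optimum.*

*Proof.* Assume that $G$ is not a disjoint union of cliques, since otherwise its components have cost zero. Put $\nu=\lambda/(1-\lambda)$ and rescale the objective to $\mathrm{cut}+\nu\cdot\mathrm{miss}$. Its LP optimum $\mathrm{LP}^*_\nu$ is nondecreasing in $\nu$, and $\mathrm{LP}^*_{2\nu}\le2\,\mathrm{LP}^*_\nu$.

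Let $p=\lceil\log_2(3n^2)\rceil$. For each $\nu=2^j$ with $|j|\le p$, scale the weights to integers and apply Corollary 4.5 with $\alpha=\min\{1,\nu\}$. Split all clusters along the components of $G$, which increases no cost. Let $H_j>0$ be the least cost at $\nu=2^j$ among all $2p+1$ clusterings. Then $H_j$ is nondecreasing, $H_j\le m$, and $H_j$ satisfies the bound of Corollary 4.5.

We make the clusterings nested by a standard doubling argument [23]. Group the indices $j$ by $k=\lfloor\log_2H_j\rfloor$. For each group, let $\mathcal B_k$ be a clustering that attains $H_j$ at the largest index of the group. Let $\mathcal D_k$ be the common refinement of all $\mathcal B_{k'}$ with $k'\le k$. For $j$ in group $k$,
$$\mathrm{cut}(\mathcal D_k)\le\sum_{k'\le k}2^{k'+1}\le4H_j,\qquad2^j\,\mathrm{miss}(\mathcal D_k)\le2^j\,\mathrm{miss}(\mathcal B_k)\le2^{k+1}\le2H_j.$$
So $\mathcal D_k$ costs at most $6H_j$ at $\nu=2^j$. It remains to assign a clustering to every real $\nu$.

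**Case 1:** $2^{-p}\le\nu\le2^p$. Round $\nu$ up to a power of two and use the corresponding $\mathcal D_k$. This loses at most another factor 2, and the rounded instance has $\alpha\ge\lambda$.

**Case 2:** $\nu>2^p$. Use the finest $\mathcal D_k$. At $2^p$ it costs at most $6m<2^p$, so its clusters contain no non-edge. Its cost therefore stays fixed as $\nu$ grows, while $\mathrm{LP}^*_\nu$ does not decrease.

**Case 3:** $\nu<2^{-p}$. Use the connected components. For any feasible $x$ and any $u,v$ in one component, $x_{uv}\le\sum_{e\in E}x_e$. Compared with the components, $x$ saves at most $\nu n^2\sum_{e\in E}x_e$ on non-edges and pays $\sum_{e\in E}x_e$ on edges. So the components attain $\mathrm{LP}^*_\nu$. ∎

**Tightness.** No guarantee relative to this LP can have a better dependence on $\lambda$. Following the expander example of [12], let $\lambda$ be small and take a 3-regular expander on $n=\Theta(1/\lambda)$ nodes. A clustering with a cluster larger than $n/2$ pays $\Omega(\lambda n^2)=\Omega(n)$. Any other clustering cuts $\Omega(n)$ edges. On the other hand, let $x_{uv}=\min\{1,2\,\mathrm{dist}_G(u,v)/\log_2n\}$. Each node is at distance less than 1 from only $O(\sqrt n)$ others, so $\mathrm{LP}(x)=O(n/\log n)$. The gap is $\Omega(\log(1/\lambda))$.

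### 4.6 Hypergraphs

Now let the positive weights $c_e$ belong to polynomially many hyperedges. A hyperedge pays once if it is not contained in a cluster. This includes the all-or-nothing HyperLam objective [30] and, by a standard reduction, node-weighted multicut (compare [11]). Approximating hypergraph cuts by a tree loses a polynomial factor [26], but our algorithm needs only small changes.

In the LP, a hyperedge pays $c_ex_e$, where $x_e=\max_{u,v\in e}x_{uv}$. The size $N$ now includes $\sum_e|e|$.

**Theorem 4.7.** *For hypergraph instances, a clustering of cost $O(\log n)\cdot\mathrm{LP}^*$ can be found with high probability in $N^{1+o(1)}$ time.*

*Proof.* Represent each hyperedge by a node of capacity $c_e$ [20], and compute all flows and cuts exactly in $N^{1+o(1)}$ time [7]. We go through the three steps.

*Vote.* Charge each mistake of $\mathcal C$ to one of its nodes, and let $\mu$ be the total charge. Then $W=\mathrm{cost}(\mathcal C)$, and (3) holds with $\mathcal C^\circ=\mathcal C$. Start from $z_0(u)=u$, so that $L(z_0)=0$. A feasible flow still satisfies $\sum f(u,v)x_{uv}\le\sum_ec_ex_e$, so Step 1 of Theorem 3.1 holds. Take $R=1+\sum_ec_e>W$, and set $T=T_{\max}=O(\log n)$ accordingly. Masses are integers, so no label is ever overgrown and (2) is trivial. Step 3 is unchanged.

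*Cut.* Let $\ell_e$ be the fraction of the cuts that split $e$, and let a step between two members of $e$ have length $\ell_e$. As before, $e$ is split only if $a_e\le\theta<a_e+\ell_e$. So Lemma 4.1 holds.

*Core.* Let $\hat c$ keep the hyperedges that lie inside one part. Then $g$ is submodular. Use a minimum cut to choose $Z_k\supseteq Z_{k-1}$ minimizing $g(Z)-2y_{k-1}(Z\setminus Z_{k-1})$. Comparing with $Z=Z_{k-1}$ gives (4) with $\rho=1$. Comparing with $Z=Z_k\cup A$ and using submodularity gives
$$2y_{k-1}(A\setminus Z_k)\le g(Z_k\cup A)-g(Z_k)\le g(A)-g(A\cap Z_k),$$
which is (5). The rest of Lemma 4.2 is unchanged.

Finally, $K^*$ splits a hyperedge inside a part with probability at most $3x_e$. The proofs of Theorems 4.3 and 4.4 therefore apply with $\beta=O(\log n)$. ∎

### 4.7 Runtime Analysis

The algorithm of Theorem 4.4 makes $O(\log n)$ calls to VoteCutCore, and each call has $O(\log n)$ rounds. A round uses one flow with its decomposition, one run of Dijkstra's algorithm, and $O(\log n)$ cuts. Every network has $O(m+n)$ edges. Its capacities become polynomially bounded integers after scaling by $2^q$, and $1/(\rho-1)=O(\log n)$.

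Negative weights are accessed only to compute the masses, the costs of clusterings, and the values $\hat w(u,K_k)$. Each such computation takes $O(N)$ time. The prices of individual pairs are never stored.

In total there are $O(\log^3n)$ flow and cut computations and $\tilde O(N)$ other work. Theorem 2.1 then gives a running time of $\tilde O(N)$. Theorem 4.6 adds one logarithmic factor.

The solvers in Theorem 2.1 use first-order optimization internally [25, 27], but they are needed only for speed. Exact minimum cuts are fair, so any augmenting path algorithm gives a purely combinatorial implementation with the same approximation ratio.

## 5 Conclusion

LambdaCC can be approximated to within the $\Theta(\log(2/\lambda))$ integrality gap of its canonical relaxation, at all resolutions at once, in nearly linear time. This settles the closing question of [3] affirmatively.

Our constants are large and have not been optimized, and we report no experiments. For $\lambda\ge1/2$, the constants in [3, 29] are much better. VoteCutCore accepts any starting clustering and never makes it worse, so a natural next step is to test it as a refinement for Louvain-type heuristics. It also remains open whether a comparably fast algorithm can output a deterministically checkable lower bound within the same factor, as wedge packings do for large $\lambda$.
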